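\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xh}{\widehat{x}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A One-Period Proof of the Factor-Two Bound\\
for the Stochastic $k$-Server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic $k$-server problem, IID requests arrive in a finite metric
space, and each is answered by moving one of $k$ servers to it. Cogill and Lall
proved that giving each server one cell of an optimal $k$-median partition
yields a long-run average cost at most twice that of an optimal state-feedback
policy.

In this paper we prove their theorem by looking at a single period. In the long
run, the two ends of a server's trip are independent samples from its cell.
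This gives the cost of the policy exactly, and the triangle inequality then
gives the factor of two. No potential function, auxiliary policy or comparison
of trajectories is needed. The same calculation shows that the constant is sharp
for this policy, covers both extensions treated by Cogill and Lall, and applies
to squared Euclidean costs.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A team of vehicles can respond to tasks without communicating if each vehicle
is given its own territory. It is natural to ask how much extra travel this
causes. The $k$-server problem \cite{MMS90} provides a setting for the
question: requests arrive one at a time in a metric space, one of $k$ servers
must move to each, and the cost is the distance moved.

Most work on this problem allows arbitrary request sequences and compares an
algorithm with a schedule that knows the future; see, for example,
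\cite{KP95,CKZ26}. Cogill and Lall \cite{CL06} instead took the requests to be
IID with a known distribution. They showed that the territories of an optimal
$k$-median solution cost at most twice as much as the best centralized
state-feedback policy. Their proof applies a general bound for Markov decision
processes to two specially chosen functions of the state.

The simplest argument we know of is the one recounted by Kumar, Levin, Naor and
Panigrahi \cite[Section~1.3 and (2.1)]{KLNP26}; related accounts appear in
\cite{Christou26} and \cite[Section~7]{DM19}. Every policy pays at least the
$k$-median value per request in expectation, while a policy that moves its
servers to the medians and then makes round trips pays twice that value. The
round-trip policy, however, is not the policy of \cite{CL06}, whose model
leaves each server where it last served. To reach the theorem of \cite{CL06}
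one enlarges the model to allow return moves, analyzes the round-trip policy
together with its start-up cost, and transfers the bound back by the standard
argument that postponing moves never lengthens a trajectory \cite{MMS90}.

In this paper we keep the lower bound of that argument and replace the other
three steps by a direct evaluation of the policy in the theorem. Both earlier
proofs pay for part of a trip in an earlier period, through a potential
function or through a return move. Ours carries no cost from one period to
another. A server sits at the latest request in its cell, so its position is a
random sample from that cell, and the cost can be read off. This step uses the
independence of the requests, which the round-trip upper bound does not need
but which the theorem assumes in any case.

The ingredients are classical. Finding a steady state from the most recent
request in a set is the method used for the move-to-front rule
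\cite{McCabe65,Rivest76}. It is folklore that a random point of a cluster is,
on average, within a factor of two of its median. Median lower bounds were used
in vehicle routing by Bertsimas and van Ryzin \cite{BvR93}. Our contribution is
to observe that these ideas prove the theorem directly.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}

In this section we recall the model of \cite{CL06}. Let $(\cS,d)$ be a finite
metric space. The state at time $t=0,1,\ldots$ is
\[
x(t)=(\xh(t),x_1(t),\ldots,x_k(t))\in\cX=\cS^{k+1},
\]
where $\xh(t)$ is the request and $x_i(t)$ is the position of server $i$. The
initial state $x(0)$ is arbitrary, and $\xh(1),\xh(2),\ldots$ are independent
with common probability mass function $p$.

A state-feedback policy is a map $\mu:\cX\to\{1,\ldots,k\}$. In period $t$,
server $u(t)=\mu(x(t))$ moves to $\xh(t)$ and the other servers do not move.
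The average cost is
\[
J(\mu,x(0))=\lim_{T\to\infty}\frac{1}{T+1}\sum_{t=0}^{T}
E\bigl[d(x_{u(t)}(t),\xh(t))\bigr],
\]
and $\mu_*$ denotes a policy for which it is smallest.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main result}

In this section we describe the decentralized policy $\mu_d$ of \cite{CL06} and
prove its guarantee. The policy is obtained in three steps.

\begin{enumerate}
\item Choose medians $m_1^*,\ldots,m_k^*$ attaining
\begin{equation}\label{eq:M}
M=\min_{m\in\cS^k}\ \sum_{s\in\cS}p(s)\min_i d(m_i,s).
\end{equation}
\item Assign every point to a nearest median, breaking ties in any fixed way.
Let $\cS_i$ be the cell of points assigned to $m_i^*$.
\item Send server $i$ to every request in $\cS_i$.
\end{enumerate}

\noindent
Write $p_i(s)=p(s)$ for $s\in\cS_i$ and $p_i(s)=0$ otherwise, and let
$P_i=\sum_s p_i(s)$. A server with $P_i=0$ almost surely never moves after
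period $0$, and we leave such servers out of all sums over $i$.

\begin{thm}[Cogill and Lall]\label{thm:main}
For every initial state $x(0)\in\cX$,
\[
J(\mu_d,x(0))\le 2M\le 2J(\mu_*,x(0)).
\]
\end{thm}

\begin{proof}
Let $t\ge1$. Under any policy, $\xh(t)$ is independent of the server positions
at time $t$. By \eqref{eq:M}, its expected distance to the nearest server is
therefore at least $M$. Hence $J(\mu_*,x(0))\ge M$.

Under $\mu_d$, wherever server $i$ is, it is sent to the point $a$ with
probability $p_i(a)$ and is left alone with probability $1-P_i$. Thus
\[
\Pr(x_i(t+1)=a)=p_i(a)+(1-P_i)\Pr(x_i(t)=a),
\]
so $\Pr(x_i(t)=a)\to p_i(a)/P_i$. From $a$ the server is sent to $b$ with
probability $p_i(b)$. The expected cost of period $t$, and with it the average
cost, therefore converges to
\begin{equation}\label{eq:exact}
J(\mu_d,x(0))=\sum_i\sum_{a,b\in\cS}\frac{p_i(a)\,p_i(b)}{P_i}\,d(a,b).
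\end{equation}
Now insert $d(a,b)\le d(m_i^*,a)+d(m_i^*,b)$. The two terms contribute equally,
and $\sum_a p_i(a)/P_i=1$, so
\begin{equation}\label{eq:bound}
J(\mu_d,x(0))\le 2\sum_i\sum_{b\in\cS}p_i(b)\,d(m_i^*,b).
\end{equation}
The right side is $2M$ by the choice of the cells.
\end{proof}

The derivation of \eqref{eq:exact} is valid for every partition of $\cS$, and
this shows that the constant in Theorem~\ref{thm:main} is sharp. Take two
servers and three points $o,v,w$, with $0<\epsilon<1/3$ and
\[
d(o,v)=d(o,w)=1,\quad d(v,w)=1+\epsilon,\qquad
p(v)=p(w)=\epsilon,\quad p(o)=1-2\epsilon.
\]
Up to symmetry the optimal medians are $o$ and $v$, with cells $\{o,w\}$ and
$\{v\}$. By \eqref{eq:exact}, $\mu_d$ costs
$2\epsilon(1-2\epsilon)/(1-\epsilon)$, while the policy with cells $\{o\}$ and
$\{v,w\}$ costs $\epsilon(1+\epsilon)$. Hence
\[
\frac{J(\mu_d,x(0))}{J(\mu_*,x(0))}\ge\frac{2(1-2\epsilon)}{1-\epsilon^2},
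\]
and the right side tends to $2$ as $\epsilon\to0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computing decentralized policies}

Problem \eqref{eq:M} is NP-hard, so in practice the medians come from an
approximation algorithm such as local search \cite{Arya04}. The corresponding
guarantee of \cite{CL06} needs no further calculation.

\begin{lem}
Suppose the objective in \eqref{eq:M} is at most $\rho M$ at
$\widetilde m\in\cS^k$, and let $\widetilde\mu_d$ be the policy built from
$\widetilde m$ by steps 2 and 3. Then
$J(\widetilde\mu_d,x(0))\le2\rho J(\mu_*,x(0))$ for every $x(0)\in\cX$.
\end{lem}

\begin{proof}
Inequality \eqref{eq:bound} did not use the optimality of the medians. Applied
to $\widetilde m$, it gives $J(\widetilde\mu_d,x(0))\le2\rho M$, and we have
shown that $M\le J(\mu_*,x(0))$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
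\section{Extensions}

Formula \eqref{eq:exact} uses no property of $d$. It requires only that in each
period $t\ge1$, independently of the past, server $i$ is sent to $b$ with
probability $p_i(b)$ and is left alone with probability $1-P_i$. In this
section we apply it to the two variants in \cite{CL06}, and then to a cost that
is not a metric.

\subsection{Server-dependent processing costs}

Suppose server $i$ pays $d_i(a,b)+c_i(b)$ to serve $b$ from $a$, where $d_i$ is
a metric and $c_i\ge0$. Let $m^*$ attain
\[
M'=\min_{m\in\cS^k}\sum_{s\in\cS}p(s)\min_i\{d_i(m_i,s)+c_i(s)\},
\]
and let $\mu_d$ give each point $s$ to a fixed server attaining the inner
minimum at $m^*$.

\begin{thm}[Cogill and Lall]
With server-dependent costs, $J(\mu_d,x(0))\le2J(\mu_*,x(0))$ for every initial
state.
\end{thm}

\begin{proof}
By independence, every policy pays at least $M'$ in expectation in each period
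$t\ge1$. Bounding the travel of $\mu_d$ as in \eqref{eq:bound} and adding the
processing costs gives
\[
J(\mu_d,x(0))\le\sum_i\sum_{b\in\cS}p_i(b)\bigl(2d_i(m_i^*,b)+c_i(b)\bigr)
\le2M'.\qedhere
\]
\end{proof}

\subsection{Multiple requests per period}

Suppose each period brings a batch of $n\le k$ requests, to be served by
distinct servers, and the batches are IID with mass function $p$ on $\cS^n$.
The cost is the total distance moved. Let $m^*$ attain
\[
M''=\min_{m\in\cS^k}\sum_{s\in\cS^n}p(s)\min_u\sum_{j=1}^n d(m_{u_j},s_j),
\]
where $u$ ranges over lists of $n$ distinct servers. Let $\mu_d$ serve each
batch $s$ by a fixed list attaining the inner minimum at $m^*$.

\begin{thm}[Cogill and Lall]
With IID batches of $n\le k$ requests, $J(\mu_d,x(0))\le2J(\mu_*,x(0))$ for
every initial state.
\end{thm}

\begin{proof}
By independence, every policy pays at least $M''$ in expectation in each period
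$t\ge1$. Let $p_i(b)$ be the probability that $\mu_d$ sends server $i$ to $b$
in such a period. The assignment depends only on the current batch and uses
each server at most once, so \eqref{eq:exact} and \eqref{eq:bound} hold. The
right side of \eqref{eq:bound} is now $2M''$, summed by server instead of by
request.
\end{proof}

\subsection{Squared Euclidean costs}

Finally, return to single requests. Let $\cS$ be a finite subset of a Euclidean
space, and define $J$, $M$ and $\mu_d$ with $d(a,b)=\|a-b\|^2$. A direct trip
can now cost more than a detour through the median, so the comparison of
trajectories with the round-trip policy fails. Our proof still applies, with the
triangle inequality replaced by a variance identity familiar from $k$-means
clustering (see, for example, \cite{AV07}).

\begin{thm}
With squared Euclidean costs, $J(\mu_d,x(0))\le2J(\mu_*,x(0))$ for every
initial state.
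\end{thm}

\begin{proof}
The lower bound $J(\mu_*,x(0))\ge M$ and formula \eqref{eq:exact} are unchanged.
Expanding $\|(a-m_i^*)-(b-m_i^*)\|^2$ in \eqref{eq:exact} gives
\[
J(\mu_d,x(0))=2M-\sum_i\frac{2}{P_i}
\Bigl\|\sum_{b\in\cS}p_i(b)(b-m_i^*)\Bigr\|^2\le2M.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

With IID requests in a finite metric space, the average cost of a partition
policy is the mean distance between two independent requests from the same
cell, with cells weighted by their probabilities. For the $k$-median partition,
each of the two requests lies at mean distance $M$ from the median of the cell,
and no state-feedback policy has average cost below $M$. This accounts for the
factor of two in the theorem of Cogill and Lall.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
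\end{document}
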